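# How Much Personalization Survives a Private Decision? The Role of Asymmetry in Predict-then-Optimize

Claude

*Autonomous unpublished manuscript*

A personalized decision can reveal the features of the person who receives it. We require the decision itself to be $\varepsilon$-differentially private in those features, and ask what share of the value of personalization it can keep. The answer is governed by the dimension $d$ and the Minkowski asymmetry $s$ of the feasible region. In the worst case, the share has order
$$\frac{\varepsilon}{d}+\min\left\{\frac{(e^\varepsilon-1)\log(2s)}{sd},\ \frac1{\sqrt{sd}}\right\}.$$
We prove this as a guarantee for all $\varepsilon\le d$. We show that it is tight for every $s$ when $\varepsilon\le\frac12\log d$, and for all $\varepsilon=O(\log d)$ when $s\le d^{0.99}$. The return on the privacy budget is thus first linear, then exponential, and then flat. For symmetric regions we obtain exact leading constants, and we characterize the share at every budget through the Kolmogorov widths of the octahedron.

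*Key words:* Local Differential Privacy, Smart Predict-then-Optimize, Exponential Mechanism, Minkowski Asymmetry.

## 1. Introduction

In the Smart Predict-then-Optimize (SPO) framework of Elmachtoub and Grigas (2022), a model maps features $x$ to a predicted cost $\hat c$. The user then receives the feasible decision $w^*(\hat c)$ of least predicted cost. Wang and Qin bring differential privacy to this framework, motivated by a health app whose recommendations should not expose its users. Their privacy definition concerns the training records. Once the model is fixed, the recommendation is still a deterministic function of the recipient's own features.

This paper asks what it costs to protect the recipient. One of their tools suggests how to do so. They draw descent directions from a sphere, giving one hemisphere $e^\varepsilon$ times the weight of the other. If the feasible region is the unit ball, the same sampler can draw the decision. Its mean is then about $\tanh(\varepsilon/2)\sqrt{2/(\pi d)}$ times the intended decision, and that fraction of the value of personalization survives. In mean estimation one would rescale to undo the shrinkage, but a decision has to stay feasible.

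**Which fraction can be kept on a general feasible region, and what property of the region determines it?**

Our contributions are the following.

1. We show that the retained share equals the best shrinkage factor of a private channel from the region to itself. Such a channel can be appended to any predictor (Theorem 1).
2. We determine the worst-case share in terms of $d$, $s$ and $\varepsilon$ (Theorems 4 and 5). This is the main result. Exponential returns begin only at $\varepsilon\approx\log s$ and stop at $\varepsilon\approx\frac12\log(sd)$. The sharp factor $\log(2s)$ comes from a rank inequality for matrices whose large entries are mostly negative (Lemma 2).
3. For symmetric regions we find the leading constants and a characterization valid at every budget (Theorems 6 and 7). We also determine how well polynomially many vertices approximate a body of asymmetry $s\le d^{0.99}$ (Corollary 2).

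For $\varepsilon\gg\log(2d/s)$, our general bounds can differ, by a factor of at most $O(\sqrt{1+\varepsilon})$. We do not close that gap.

### 1.1. Related Literature

Shariff and Sheffet (2018) observe that keeping an action private in its own context forces linear regret. We quantify what remains using the coefficient of prescriptiveness of Bertsimas and Kallus (2020).

Duchi et al. (2014, 2018) study mean-preserving private channels for particular norm balls, and the hemisphere sampler is theirs. Asi et al. (2022) prove that cap mechanisms are optimal for Euclidean mean estimation. The optimality of two-level mechanisms goes back to Kairouz et al. (2016), and Lemma 1 is a form of that principle; see also Nam et al. (2026). To our knowledge, the extremal problem over feasible regions has not been studied.

The closest geometric work concerns approximation by polytopes (Barvinok 2014, Szarek 2014) and its fractional version (Huang and Slomka 2019). Those papers give the scales $1/\sqrt d$ for symmetric bodies and $(\log N)/d$ for general bodies with $N$ vertices. Our two algorithms adapt the volume and contact-point ideas behind them. Huang and Rudelson (2026) show that the second scale is tight when the homothety is centered at the barycenter. The quantity $\sqrt{sd}$ governs ellipsoidal rounding (Xiong and Freund 2026). A link from rank bounds to polytope approximation appears in arXiv:2612.14876. These results do not give the joint dependence on $s$ and $\varepsilon$ found here. We use no theorem of Wang and Qin.

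### 1.2. Notations

The feasible region $S\subset\mathbb R^d$ is compact and convex with nonempty interior. A lower-dimensional region is viewed inside its affine hull. Its support function is $h(r)=\max_{w\in S}\langle r,w\rangle$. We write $|\cdot|$ for the Euclidean norm, $u_\pm=\max(\pm u,0)$, and
$$K=e^\varepsilon-1 .$$
Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

## 2. Preliminaries for Differential Privacy

**Definition 1.** A decision rule is a Markov kernel $x\mapsto Q_x$ with values in $S$. It is *$\varepsilon$-private* if $Q_x(A)\le e^\varepsilon Q_{x'}(A)$ for all features $x,x'$ and all Borel sets $A$.

This is local differential privacy with the decision as the message. It is preserved by post-processing and by mixing rules with fixed weights. In a combinatorial problem, the output can therefore be rounded to a random vertex with the same mean.

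Our rules are exponential mechanisms (McSherry and Talwar 2007) with an essentially binary utility. Given a probability measure $\mu$ and functions $a_x$ with values in $[0,1]$ and a common mean $q$, put
$$dQ_x=\frac{1+Ka_x}{1+Kq}\,d\mu. \tag{1}$$
This rule is $\varepsilon$-private, because the numerator lies in $[1,e^\varepsilon]$ and the denominator does not depend on $x$.

## 3. Preliminaries for SPO

### 3.1. The Retained Share

Let $z^*(c)=\min_{w\in S}\langle c,w\rangle$, with a measurable minimizer $w^*(c)$. A *population* is a law of $(x,c)$ with $\mathbb E|c|<\infty$. The SPO risk of a rule $Q$ is $R(Q)=\mathbb E[\langle c,w\rangle-z^*(c)]$, where $w\sim Q_x$. Let $R_*$ be the least risk of any rule, and $R_0$ the least risk of a fixed decision. The *value of personalization* is $R_0-R_*$.

Call a population *balanced* if $\mathbb Ec=0$, so that no decision is better than another before $x$ is seen.

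**Definition 2.** The *retained share* of $S$ is
$$\lambda(S,\varepsilon)=\inf_{\substack{\text{balanced populations}\\ R_0>R_*}}\ \sup_{Q\ \varepsilon\text{-private}}\ \frac{R_0-R(Q)}{R_0-R_*}.$$

The rule may depend on the population, so our impossibility results hold even with unlimited public training data. Some restriction like balance is needed. If $S=[-1,1]$ and $c=x=\pm1$ with odds above $e^\varepsilon$, no private rule beats the best fixed decision. Nevertheless, $\lambda(S,\varepsilon)$ has a meaning for every population.

**Theorem 1.** *$\lambda(S,\varepsilon)$ is the supremum of those $\lambda\in[0,1)$ for which there are $z\in S$ and an $\varepsilon$-private channel $M:S\to S$ with*
$$\mathbb E\,M(v)=\lambda v+(1-\lambda)z\qquad\text{for all }v\in S. \tag{2}$$
*The infimum in Definition 2 may be restricted to finite populations.*

For any population and any predictor $\hat c(x)$, equation (2) gives
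$$R\big(M(w^*(\hat c))\big)=\lambda R\big(w^*(\hat c)\big)+(1-\lambda)R(z).$$
Any privacy guarantee for the training records is preserved as well.

From now on, let $r=-\mathbb E[c\mid x]$ be the user's reward vector. In a balanced population,
$$\mathbb Er=0,\qquad R_0-R_*=\mathbb E\,h(r),\qquad R_0-R(Q)=\mathbb E\langle r,w\rangle .$$
Let $V$ denote the supremum of $\mathbb E\langle r,w\rangle$ over $\varepsilon$-private rules.

**Lemma 1.** *Consider a finite balanced population.*

*(a) For every function $t=t(x)$, we have $V\le\max\{\mathbb Et,\ K\max_{w\in S}\mathbb E(\langle r,w\rangle-t)_+\}$.*

*(b) Some $t$ satisfies $\mathbb Et=V$ and $K\,\mathbb E(\langle r,w\rangle-t)_+\le V$ for all $w\in S$.*

### 3.2. Asymmetry

**Definition 3.** The region $S$ has *asymmetry at most $s$* if $-S\subset sS$ after a translation.

Symmetric regions have asymmetry $1$. Every region has asymmetry at most $d$, with equality for a simplex. The share is invariant under invertible affine maps, so we assume $-S\subset sS$. Then $0$ is an interior point of $S$. For $1\le s\le d$, define
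$$\lambda^*(d,s,\varepsilon)=\inf\{\lambda(S,\varepsilon):S\subset\mathbb R^d\text{ has asymmetry at most }s\}.$$

## 4. The Homothety and Contact-Point Methods

The first method favors a shrunken copy of $S$ around the intended decision.

> **Algorithm 1: Homothety Method**
>
> **Input:** the intended decision $v\in S$.
>
> Set $\tau=1-e^{-(1+\varepsilon)/d}$.
>
> **Output:** $w\in S$ drawn with density proportional to $1+K\,\mathbf 1\{w\in(1-\tau)S+\tau v\}$.

**Theorem 2.** *Algorithm 1 is $\varepsilon$-private. For $\varepsilon\le d$, it gives $\lambda(S,\varepsilon)\ge\varepsilon/(12d)$.*

For the second method, choose coordinates in which the minimum-volume ellipsoid containing $S\cup(-S)$ is the unit ball. John's theorem (John 1948) gives at most $d(d+1)/2$ unit vectors $u_j\in S\cup(-S)$ and probabilities $\mu_j$ with
$$\sum_j\mu_j\,u_ju_j^\top=I/d. \tag{3}$$
After changing signs, $u_j\in S$, and hence also $-u_j/s\in S$.

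> **Algorithm 2: Contact-Point Method**, with parameter $q\in(0,1]$
>
> **Input:** the reward vector $r$.
>
> Set $X_j=\langle r,u_j\rangle/|r|$, or $X_j=0$ if $r=0$.
>
> Choose $a_j\in[0,1]$ to maximize $\sum_j\mu_ja_j|X_j|$ subject to $\sum_j\mu_ja_j=q$.
>
> **Output:** $u_j$ with probability $\mu_j\dfrac{1+Ka_j\mathbf 1\{X_j\ge0\}}{2+Kq}$, and $-u_j/s$ with probability $\mu_j\dfrac{1+Ka_j\mathbf 1\{X_j<0\}}{2+Kq}$.

**Theorem 3.** *Algorithm 2 is $\varepsilon$-private. Let*
$$\beta=\frac{K}{2sd+K\sqrt{sd}}.$$
*Using $q=(sd)^{-1/2}$ with probability $1/3$, and $q=1$ otherwise, gives $\lambda(S,\varepsilon)\ge\beta/3$. If $s=1$, using $q=d^{-1/2}$ gives $\lambda(S,\varepsilon)\ge\beta$.*

## 5. The Worst-Case Share

Theorems 2 and 3 miss the worst-case share by up to a factor $\log(2s)$. To recover it, we use duality. A population with small $V$ yields, through Lemma 1(b), a low-rank matrix with unit diagonal whose other large entries are mostly negative. The next lemma limits such matrices.

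**Lemma 2 (Rank Inequality).** *Let $s\ge3$ and $L=\log s$. Let $p_1,\dots,p_n$ be probabilities, and let $r_i,w_i\in\mathbb R^d$ satisfy $\langle r_i,w_i\rangle=1$. Suppose that $\langle r_i,w_j\rangle=b_{ij}+f_{ij}$, where $|b_{ij}|\le1/(4L)$ and, for every $j$,*
$$\sum_ip_ib_{ij}^2\le\alpha,\qquad\sum_ip_i\big[s(f_{ij})_++(f_{ij})_-\big]\le\gamma .$$
*Then $128\,d\alpha+32\,d\gamma/L\ge1$.*

The division by $L$ is what yields the missing factor.

**Theorem 4 (Lower Bound).** *For $1\le s\le d$ and $0<\varepsilon\le d$,*
$$\lambda^*(d,s,\varepsilon)\gtrsim\frac\varepsilon d+\min\left\{\frac{K\log(2s)}{sd},\ \frac1{\sqrt{sd}}\right\}.$$

**Theorem 5 (Upper Bound).** *For $1\le s\le d$ and $\varepsilon>0$,*
$$\lambda^*(d,s,\varepsilon)\lesssim\frac\varepsilon d+\min\left\{\frac{K\log(2s)}{sd},\ \frac\Gamma{\sqrt{sd}}\right\},\qquad \Gamma=\min\left\{\sqrt{1+\varepsilon},\ 1+\frac{\varepsilon}{\log(2d/s)}\right\}.$$

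The two bounds match if $K\log(2s)\lesssim\sqrt{sd}$, which covers all $\varepsilon\le\frac12\log d$. They also match if $\varepsilon\lesssim\log(2d/s)$ or if $d/s\le\varepsilon\le d$. Comparing the terms gives three regimes.

**Corollary 1.** *Fix $A>0$, and let $s\le d^{0.99}$ and $\varepsilon\le\min\{d,A\log d\}$. Up to constants depending only on $A$, the worst-case share is as follows.*

| Range of $K=e^\varepsilon-1$ | $\lambda^*(d,s,\varepsilon)$ |
|---|---|
| $K\le s$ | $\varepsilon/d$ |
| $s\le K\le\sqrt{sd}/\log(2s)$ | $K\log(2s)/(sd)$ |
| $K\ge\sqrt{sd}/\log(2s)$ | $1/\sqrt{sd}$ |

## 6. From Privacy to Approximation

For symmetric regions, Algorithm 2 has the optimal leading constant on both sides of $K=\sqrt d$.

**Theorem 6.** *For all $d$ and $\varepsilon$,*
$$\frac K{2d+K\sqrt d}\le\lambda^*(d,1,\varepsilon)\le\frac K{2d}.$$
*If $d\ge4$ is a power of $4$ and $K\le d^{3/2}$, then also $\lambda^*(d,1,\varepsilon)\le d^{-1/2}$.*

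Thus $\lambda^*\sim K/(2d)$ when $K=o(\sqrt d)$. Along powers of $4$, we have $\lambda^*\sim d^{-1/2}$ throughout $\sqrt d\ll K\le d^{3/2}$. Raising $\varepsilon$ from $0.51\log d$ to $1.5\log d$ buys nothing asymptotically.

For larger budgets, the problem coincides with a classical one. Define
$$\omega(d,N)=\min\Big\{\max_{i,j}|A_{ij}-\delta_{ij}|:\ A\in\mathbb R^{N\times N},\ \operatorname{rank}A\le d\Big\}.$$
This is the Kolmogorov width of the $N$-dimensional octahedron in the maximum norm.

**Theorem 7.** *For all $d$ and $\varepsilon$, with $\Omega=\inf_{N\ge1}\{\omega(d,N)+K/N\}$,*
$$\Omega/40\le\lambda^*(d,1,\varepsilon)\le2\,\Omega .$$

For $N$ superpolynomial in $d$, the order of $\omega(d,N)$ is in general known, as far as we are aware, only up to a logarithmic factor (Alon 2009; see also Malykhin 2024). The gap between Theorems 4 and 5 therefore meets this problem already at $s=1$.

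Our bounds also have a consequence that does not involve privacy. They determine how well a short menu of decisions can replace the whole region.

**Corollary 2.** *Every region $S$ of asymmetry at most $s$ contains a polytope with at most $d(d+1)$ vertices that contains a translate of $S/(2\sqrt{sd})$.*

*Conversely, let $A\ge1$ and $N\le(2d/s)^A$. There is a region $S$ of asymmetry at most $s$ with the following property. If a polytope $P\subset S$ with $N$ vertices contains a translate of $\tau S$, then $\tau\lesssim A/\sqrt{sd}$.*

The usual argument from John's theorem gives only $1/(s\sqrt d)$. The improvement comes from moving the center.

## 7. Numerical Illustration

Table 1 evaluates Theorem 6 at $d=1024$. The entries are proved bounds, rounded outward.

| $\varepsilon$ | 1 | 2 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Guaranteed by Algorithm 2 | 0.081% | 0.28% | 2.69% | 3.05% | 3.11% |
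| Limit for every private rule | 0.084% | 0.32% | 3.13% | 3.13% | 3.13% |

**Table 1.** Worst-case retained share over symmetric regions.

## 8. Conclusion

We have determined how much personalization a decision can keep in the worst case while protecting its recipient, for all $\varepsilon\le\frac12\log d$ and in the further ranges of Section 5. Asymmetry delays the exponential return on the budget until $\varepsilon\approx\log s$. It also lowers the subsequent plateau from $1/\sqrt d$ to $1/\sqrt{sd}$.

Two questions remain. The first is whether $\sqrt{\varepsilon/(sd)}$ is the true order, up to logarithms, for $\log d\ll\varepsilon\ll d/s$. The second is whether an explicit and efficient rule attains the factor $\log(2s)$, which we obtain by duality.

## References

Alon, N. 2009. Perturbed identity matrices have high rank: Proof and applications. *Combin. Probab. Comput.* **18** 3–15.

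Asi, H., V. Feldman, K. Talwar. 2022. Optimal algorithms for mean estimation under local differential privacy. *ICML*.

Barvinok, A. 2014. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.* 4341–4356.

Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Sci.* **66** 1025–1044.

Calderbank, A. R., P. J. Cameron, W. M. Kantor, J. J. Seidel. 1997. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* **75** 436–480.

DeVore, R. 2007. Deterministic constructions of compressed sensing matrices. *J. Complexity* **23** 918–925.

Duchi, J., M. Jordan, M. Wainwright. 2014. Privacy aware learning. *J. ACM* **61**(6).

Duchi, J., M. Jordan, M. Wainwright. 2018. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* **113** 182–201.

Elmachtoub, A., P. Grigas. 2022. Smart "predict, then optimize". *Management Sci.* **68** 9–26.

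Huang, H., M. Rudelson. 2026. Hardness of approximation of centered convex bodies by polytopes. arXiv:2602.23034.

Huang, H., B. Slomka. 2019. Approximations of convex bodies by measure-generated sets. *Geom. Dedicata*. arXiv:1706.07112.

John, F. 1948. Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant*, 187–204.

Kairouz, P., S. Oh, P. Viswanath. 2016. Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.* **17**.

Lewis, D. R. 1978. Finite dimensional subspaces of $L_p$. *Studia Math.* **63** 207–212.

Malykhin, Y. 2024. On the structure of low-rank matrices that approximate the identity matrix. arXiv:2412.09302.

McSherry, F., K. Talwar. 2007. Mechanism design via differential privacy. *FOCS*, 94–103.

Nam, S.-H., H.-Y. Park, S.-H. Lee. 2026. Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives. arXiv:2605.02319.

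*Perturbed triangular matrices have high rank: Proof and applications.* 2026. arXiv:2612.14876.

Shariff, R., O. Sheffet. 2018. Differentially private contextual linear bandits. *NeurIPS*.

Szarek, S. 2014. Coarse approximation of convex bodies by polytopes and the complexity of Banach–Mazur compacta. Manuscript.

Wang, S., H. Qin. Privacy-enhanced methods for the predict-then-optimize framework. Preprint.

Xiong, Z., R. M. Freund. 2026. Symmetry-dependence in rounding of a convex body. arXiv:2608.30876.

## A. Proofs of Theorem 1 and Lemma 1

*Proof of Theorem 1.* If $M$ satisfies (2), the rule $M(w^*(-r))$ has value $\lambda\,\mathbb Eh(r)$ in every balanced population. Hence $\lambda\le\lambda(S,\varepsilon)$.

Let $\lambda_0\ge\lambda(S,\varepsilon)$ be the infimum over finite populations. It remains to construct a channel for each $0<\lambda<\lambda_0$.

Fix a finite set $T\subset S$. Let $\mathcal R\subset(\mathbb R^d)^T$ consist of the tuples of means of $\varepsilon$-private channels from $T$ to $S$. This set is convex. It is also compact, since $S$ is compact and privacy passes to weak limits.

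Suppose that $\mathcal R$ misses the affine subspace $\{(\lambda_0v+b)_{v\in T}:b\in\mathbb R^d\}$. Strict separation gives vectors $r_v$, not all zero, with $\sum_vr_v=0$ and
$$\max_{m\in\mathcal R}\sum_v\langle r_v,m_v\rangle<\lambda_0\sum_v\langle r_v,v\rangle\le\lambda_0\sum_vh(r_v).$$
The uniform population on $T$ with rewards $r_v$ then contradicts the definition of $\lambda_0$. So some private channel on $T$ has means $\lambda_0v+b$.

Now take an interior point $y$ of $S$, and choose $T$ with $\operatorname{conv}T\supset y+(\lambda/\lambda_0)(S-y)$. Using a triangulation, round each $v\in S$ to a random point of $T$ with mean $y+(\lambda/\lambda_0)(v-y)$. Then apply the channel on $T$. The result is $\varepsilon$-private and has mean $\lambda v+b'$ for a fixed $b'$. This affine contraction maps $S$ into $S$, so its fixed point $z$ lies in $S$. This gives (2). □

*Proof of Lemma 1.* Index the user types by $i$, with probabilities $p_i>0$.

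(a) Given a private rule, let $m$ be the measure $\min_iQ_i$. Then $m(S)\le1$ and $dQ_i=(1+Ka_i)\,dm$ with $0\le a_i\le1$. By balance,
$$\mathbb E\langle r,w\rangle=\mathbb Et+\int\mathbb E\big[(1+Ka)(\langle r,w\rangle-t)\big]dm\le(1-m(S))\,\mathbb Et+K\int\mathbb E(\langle r,w\rangle-t)_+\,dm .$$
The right side is at most the stated maximum.

(b) Let $F(y)$ be the supremum of $\sum_ip_i\int\langle r_i,w\rangle\,dQ_i$ over nonnegative measures with $Q_i\le e^\varepsilon Q_j$ and $Q_i(S)=y_i$. The function $F$ is finite, concave and positively homogeneous on the cone $\{y\ge0:y_i\le e^\varepsilon y_j\}$. The vector $\mathbf 1$ is interior to this cone.

Let $(p_it_i)$ be a supergradient of $F$ at $\mathbf 1$. Homogeneity gives $\mathbb Et=F(\mathbf 1)=V$ and $F(y)\le\sum_ip_it_iy_i$. Fix $w\in S$, and take $Q_i=y_i\delta_w$ with $y_i=1+K\mathbf 1\{\langle r_i,w\rangle>t_i\}$. Then
$$0\ge\sum_ip_iy_i(\langle r_i,w\rangle-t_i)=-V+K\,\mathbb E(\langle r,w\rangle-t)_+ .\qquad\square$$

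## B. Proofs of Theorems 2 and 3

Both algorithms have the form (1), so they are $\varepsilon$-private.

*Proof of Theorem 2.* The favored set has relative volume $q=(1-\tau)^d=e^{-1-\varepsilon}$. Thus (2) holds with $z$ the centroid of $S$ and $\lambda=\tau Kq/(1+Kq)$. Using $1-e^{-u}\ge u/(1+u)$ and $\varepsilon\le d$, we get
$$\tau\ge\frac{1+\varepsilon}{3d},\qquad\frac{Kq}{1+Kq}\ge\frac{1-e^{-\varepsilon}}{e+1}\ge\frac{\varepsilon}{4(1+\varepsilon)}.$$
Multiplying the two bounds proves the claim. □

*Proof of Theorem 3.* By balance, the terms without the factor $K$ contribute zero. The value of Algorithm 2 is therefore
$$V_q=\frac K{2+Kq}\,\mathbb E\Big[|r|\sum_j\mu_ja_j\big((X_j)_++(X_j)_-/s\big)\Big].$$
Put $q_0=(sd)^{-1/2}$ and $m(r)=\sum_j\mu_j|X_j|$.

If $r\ne0$ and $m(r)\le q_0$, the vector $(|X_j|)$ can be increased to a feasible choice of $a$ for $q_0$. By (3), the maximizer then satisfies $\sum_j\mu_ja_j|X_j|\ge\sum_j\mu_jX_j^2=1/d$. Hence
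$$V_{q_0}\ge\beta\,\mathbb E\big[|r|\,\mathbf 1\{m(r)\le q_0\}\big].$$

For $q=1$, every $a_j$ equals $1$. Balance gives $\mathbb E\langle r,u_j\rangle_+=\frac12\mathbb E|\langle r,u_j\rangle|$. Since $Kq_0/(2+K)\ge\beta$,
$$V_1\ge\frac K{2(2+K)}\,\mathbb E\big[|r|\,m(r)\big]\ge\frac\beta2\,\mathbb E\big[|r|\,\mathbf 1\{m(r)>q_0\}\big].$$

Thus $\frac13V_{q_0}+\frac23V_1\ge\frac\beta3\mathbb E|r|\ge\frac\beta3\mathbb Eh(r)$. If $s=1$, Cauchy–Schwarz gives $m(r)\le q_0$ for every $r$, so $V_{q_0}\ge\beta\,\mathbb Eh(r)$. □

## C. Proof of Lemma 2

We construct a log-concave random vector whose marginals along the rescaled $r_i$ rarely exceed $2$. A translation by $4w_j$ makes one of these rare events likely. We then bound the relative entropy of that translation from both sides.

**Step 1: the potential.** Define a convex function $\varphi\ge0$ by $\varphi(0)=0$ and
$$\varphi'(u)=\begin{cases}\max(u,-1),&u\le1,\\ \min(e^{L(u-1)},s),&u\ge1.\end{cases}$$
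Let $\psi=\max(1,\varphi')$. Then $\log\psi$ is $L$-Lipschitz, $\varphi''\le L\psi$ almost everywhere, and
$$|\varphi'(u)|\le\psi(u)\le1+u\varphi'(u).$$

Write $D(u,\delta)=\varphi(u+\delta)-\varphi(u)-\varphi'(u)\delta$. For $|b|\le1/L$ we have $D(u,b)\le\frac e2L\psi(u)b^2$. Since $-1\le\varphi'\le s$, it follows that
$$D(u,b+f)\le\tfrac32L\psi(u)b^2+sf_++f_-+\psi(u)|f|. \tag{4}$$

**Step 2: rescaling.** This step is in the spirit of the change of density of Lewis (1978). Fix $\zeta>0$. For $a\in[0,1]^n$, let $Z$ have density proportional to $e^{-\Phi}$ on $\mathbb R^d$, where
$$\Phi(z)=2d\sum_ip_i\,\varphi(a_i\langle r_i,z\rangle)+\zeta|z|^2 .$$
Put $Z_i=a_i\langle r_i,Z\rangle$ and $g_i(a)=\mathbb E[Z_i\varphi'(Z_i)]\ge0$. Each $g_i$ is continuous and vanishes when $a_i=0$. Integration by parts gives $\mathbb E\nabla\Phi(Z)=0$ and $\mathbb E\langle Z,\nabla\Phi(Z)\rangle=d$. The second identity implies $\sum_ip_ig_i\le\frac12$.

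By Brouwer's theorem, the map
$$a\mapsto\big(\operatorname{Proj}_{[0,1]}(a_i+1-g_i(a))\big)_i$$
has a fixed point, which we now use. At this point, $g_i>1$ would force $a_i=0$ and hence $g_i=0$. So $g_i\le1$, and consequently $\mathbb E\psi(Z_i)\le2$ for every $i$. Moreover, $g_i<1$ forces $a_i=1$. Therefore some index $j$ has $g_j\le\frac12$ and $a_j=1$.

**Step 3: relative entropy.** Markov's inequality gives $\mathbb P(Z_j\ge2)\le1/(4s)$ and $\mathbb P(Z_j\le-2)\le1/4$. The half-space $\{z:\langle r_j,z\rangle\ge2\}$ thus has probability at most $1/(4s)$ under $Z$, and at least $3/4$ under $Z+4w_j$. By data processing,
$$\mathrm{KL}(Z+4w_j\,\|\,Z)\ge\tfrac34\log(4s)-\log2\ge\tfrac34L .$$

On the other hand, this divergence equals $\mathbb E[\Phi(Z+4w_j)-\Phi(Z)]$. Subtracting $\mathbb E\langle\nabla\Phi(Z),4w_j\rangle=0$, we can write it as
$$16\zeta|w_j|^2+2d\sum_ip_i\,\mathbb E\,D\big(Z_i,\,4a_ib_{ij}+4a_if_{ij}\big).$$
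By (4) and $\mathbb E\psi(Z_i)\le2$, we have $\mathbb ED(Z_i,b+f)\le3(Lb^2+sf_++f_-)$ whenever $|b|\le1/L$. Hence
$$\tfrac34L\le16\zeta\max_k|w_k|^2+96\,dL\alpha+24\,d\gamma .$$
Let $\zeta\to0$ and divide by $\frac34L$. □

## D. Proof of Theorem 4

By Theorem 1, finite populations suffice. Discard the types with $r_i=0$, and replace $(p_i,r_i)$ by $(p_ih(r_i)/\mathbb Eh(r),\ r_i/h(r_i))$. This preserves balance and the ratio $V/\mathbb Eh(r)$. Call the resulting population *normalized*. Its retained share is $V$, and each type has a decision $w_i\in S$ with $\langle r_i,w_i\rangle=1$. By Theorem 3, $V>0$.

**Lemma 3.** *Let $K\ge1$, and consider a normalized population. There is a set $G$ of types, of probability at least $1/2$, with the following property. For $w\in S$, write $\langle r,w\rangle=b+f$, where $b$ is the projection of $\langle r,w\rangle$ onto $[-4sV,4V]$. Then*
$$\mathbb E[b^2\mid G]\le48sV^2,\qquad\mathbb E[sf_++f_-\mid G]\le4sV/K .$$

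*Proof.* Take $t$ from Lemma 1(b). The choice $w=0$ gives $\mathbb Et_-\le V/K\le V$, so $\mathbb Et_+\le2V$. Thus $G=\{t\le4V\}$ has probability at least $1/2$.

On $G$ we have $f_+\le(\langle r,w\rangle-t)_+$ and $f_-\le s(\langle r,-w/s\rangle-t)_+$. Both $w$ and $-w/s$ lie in $S$, so Lemma 1(b) gives the second inequality.

By balance,
$$\mathbb E|\langle r,w\rangle|=2\,\mathbb E\langle r,w\rangle_+\le2(\mathbb Et_++V/K)\le6V.$$
The first inequality now follows from $b^2\le4sV|\langle r,w\rangle|$. □

*Proof of Theorem 4.* Theorem 2 gives $V\ge\varepsilon/(12d)$. It remains to show that $V\gtrsim\min\{K\log(2s)/(sd),\,(sd)^{-1/2}\}$.

If $s<3$, this follows from Theorem 3. If $K\le s$, concavity gives
$$\varepsilon=\log(1+K)\ge\frac Ks\log(1+s)\ge\frac{K\log(2s)}{2s},$$
so it follows from Theorem 2.

Now let $K\ge s\ge3$ and $L=\log s$, so that $\varepsilon\ge L$. If $V>1/(16sL)$, multiplying by $V\ge L/(12d)$ gives $V^2\ge1/(192sd)$.

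Otherwise $4sV\le1/(4L)$. Apply Lemma 2 to the types in $G$ with their conditional probabilities, taking $\alpha=48sV^2$ and $\gamma=4sV/K$. We obtain
$$6144\,sd\,V^2+\frac{128\,sd}{KL}\,V\ge1 .$$
One of the two terms is at least $1/2$, which proves the claim. □

## E. Proof of Theorem 5

Examples of dimension below $d$ suffice. Taking the product with a symmetric cube, on which all rewards vanish, preserves both the asymmetry bound and the value.

**The construction.** Fix integers $k,m\ge1$, numbers $\eta\in(0,\frac12]$ and $\sigma\in[1,s]$, and a finite set $\mathcal Y=-\mathcal Y$ of unit vectors in $\mathbb R^m$. With $x$ uniform on $\mathcal Y$, let
$$\rho=\max_{y\in\mathcal Y}\mathbb E(\langle x,y\rangle-\eta)_+ .$$
In $\mathbb R^k\otimes\mathbb R^{m+1}$, define
$$w_{j,y}=e_j\otimes(y,1),\qquad r_{i,x}=e_i\otimes(x,-\eta)+\frac\eta k\sum_{l=1}^ke_l\otimes(0,1).$$
Let $S$ be the convex hull of all the points $w_{j,y}$ and $-w_{j,y}/\sigma$. Then $-S\subset\sigma S$ and $\dim S\le k(m+1)$.

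The uniform population on the pairs $(i,x)$ is balanced, and
$$\langle r_{i,x},w_{j,y}\rangle=\mathbf 1\{i=j\}(\langle x,y\rangle-\eta)+\eta/k .$$
In particular, $h(r)\ge\frac12$.

We apply Lemma 1(a) with a constant $t\ge\eta/k$. By convexity, it is enough to bound $\mathbb E(\langle r,w\rangle-t)_+$ at the generators of $S$.

- At $w_{j,y}$, it is at most $\rho/k$.
- At $-w_{j,y}/\sigma$, the reward is at most $\mathbf 1\{i=j\}(\eta-\langle x,y\rangle)/\sigma$. The expectation is therefore at most $2/(\sigma k)$. If also $t\ge2\eta/\sigma$, it is at most $\rho/k$, because $\mathcal Y=-\mathcal Y$.

Taking $t=\eta/k$, and then $t=\max(\eta/k,2\eta/\sigma)$, gives
$$\lambda(S,\varepsilon)\le2\max\Big\{\frac\eta k,\frac{K\rho}k,\frac{2K}{\sigma k}\Big\}, \tag{5}$$
$$\lambda(S,\varepsilon)\le2\max\Big\{\frac\eta k,\frac{K\rho}k,\frac{2\eta}\sigma\Big\}. \tag{6}$$
For the cube $\mathcal Y=\{\pm m^{-1/2}\}^m$, integrating Hoeffding's inequality gives
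$$\rho\le\frac{e^{-m\eta^2/2}}{m\eta}. \tag{7}$$

**Part I: $\lambda^*\lesssim\varepsilon/d+K\log(2s)/(sd)$.** Take the cross-polytope, with $r$ uniform on $\{\pm e_i\}$ and $t=0$. Lemma 1(a) gives
$$\lambda^*\le K/(2d). \tag{8}$$
This settles the case $K\le1$.

For $K>1$, use the cube with
$$\sigma=\min(s,K),\qquad\eta=\tfrac12,\qquad m=\lceil8\log(2\sigma)\rceil,\qquad k=\lfloor d/(m+1)\rfloor .$$
By (7), $\rho\le1/(2\sigma)$. So (5) yields
$$\lambda^*\le\frac{4K}{\sigma k}\lesssim\frac{K\log(2\sigma)}{\sigma d}.$$
If $k=0$, the last expression is $\gtrsim1$ and the bound is trivial. For $\sigma=K$ the expression is at most $2\varepsilon/d$. For $\sigma=s$ it is the second term of the claim.

**Part II: $\lambda^*\lesssim\varepsilon/d+\sqrt{(1+\varepsilon)/(sd)}$.** Use the cube with $\sigma=s$ and
$$m=\Big\lceil\max\Big\{\frac d{2s},\,8(1+\varepsilon)\Big\}\Big\rceil,\qquad\eta=\sqrt{\frac{2(1+\varepsilon)}m},\qquad k=\Big\lfloor\frac d{m+1}\Big\rfloor .$$
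Then $k\le2s$, and $K\rho\le\eta$ by (7). So (6) gives
$$\lambda^*\le\frac{8\eta}k\lesssim\frac{\sqrt{(1+\varepsilon)m}}d\lesssim\frac{1+\varepsilon}d+\sqrt{\frac{1+\varepsilon}{sd}} .$$
If $k=0$, then $d\lesssim1+\varepsilon$ and the last bound is trivial. The claim follows because $1/d\le(sd)^{-1/2}$.

**Part III: $\lambda^*\lesssim\varepsilon/d+\Gamma'/\sqrt{sd}$, where $\Gamma'=1+\varepsilon/\log(2d/s)$.** Suppose first that $d\ge8s$. By Bertrand's postulate, there is a prime $p$ with $d/(8s)\le p^2\le d/(2s)$. Let $\ell=\lceil\varepsilon/\log p\rceil$. Since $p^6\ge2d/s$, we have $\ell\le6\Gamma'$.

If $\ell\le p/2$, we use the vectors of DeVore (2007). Let $\mathcal Y\subset\mathbb R^{p^2}$ consist of the normalized indicators of the graphs of all polynomials of degree at most $\ell$ over $\mathbb F_p$, together with their negatives. Distinct graphs share at most $\ell$ points. With $\eta=\ell/p$ we therefore have $\rho\le p^{-\ell-1}$, and hence $K\rho\le\eta$.

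Take $\sigma=s$ and $k=\lfloor s\rfloor$, so that $k(p^2+1)\le d$. Then (6) gives
$$\lambda^*\le\frac{4\eta}s\lesssim\frac{\Gamma'}{\sqrt{sd}} .$$

In the remaining cases, $d<8s$ or $\ell>p/2$. Both imply $\Gamma'\gtrsim\sqrt{d/s}$, that is, $\Gamma'/\sqrt{sd}\gtrsim1/s$. Part II and the arithmetic–geometric mean inequality give $\lambda^*\lesssim\varepsilon/d+1/s$, which suffices.

The smallest of the bounds in Parts I–III is the bound of the theorem. □

## F. Omitted Proofs in Section 6

*Proof of Theorem 6.* The first statement is Theorem 3 together with (8).

When $d\ge4$ is a power of $4$, the space $\mathbb R^d$ contains $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$ (Calderbank et al. 1997). Let $S$ be the convex hull of the $d(d+2)$ signed basis vectors, and let $r$ be uniform on them. Then $h(r)=1$. Lemma 1(a) with $t=d^{-1/2}$ gives
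$$V\le\max\Big\{d^{-1/2},\ \frac K{d(d+2)}\Big\}=d^{-1/2}.\qquad\square$$

*Proof of Theorem 7.* **Upper bound.** Let $A$ attain $\omega=\omega(d,N)$. The constant matrix with entries $\frac12$ shows that $\omega\le\frac12$. Let $S$ be the convex hull of the columns of $A$ and their negatives, so that $\dim S\le d$. Let $r$ be uniform on the $2N$ signed coordinate functionals. Then $h(r)\ge\frac12$. Lemma 1(a) with $t=\omega$ gives $V\le\max\{\omega,K/(2N)\}$. Hence $\lambda^*\le2\Omega$.

**Lower bound.** If $K\le1$, the choice $N=d$ gives $\Omega\le K/d$, while Theorem 3 gives $\lambda^*\ge K/(3d)$.

Let $K>1$, and take a normalized population on a symmetric region. Put $\gamma=4V/K$ and $n=\lceil1/(4\gamma)\rceil$. Draw $n$ independent types conditionally on the set $G$ of Lemma 3.

The matrix $A_{ij}=\langle r_i,w_j\rangle$ has rank at most $d$. By Lemma 3, it splits as $I+B+F$, where $B$ and $F$ have zero diagonal, $|B_{ij}|\le4V$, and $\mathbb E|F_{ij}|\le\gamma$. Some sample therefore has
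$$\sum_{i,j}|F_{ij}|\le n(n-1)\gamma\le n/4 .$$
In that sample, $N\ge n/2$ rows of $F$ have absolute sum at most $\frac12$. Restrict all matrices to the corresponding rows and columns.

Now $\|(I+F)^{-1}\|_{\infty\to\infty}\le2$. The matrix $(I+F)^{-1}A=I+(I+F)^{-1}B$ has rank at most $d$ and is entrywise within $8V$ of the identity. Thus
$$\Omega\le8V+\frac{2K}n\le40V .\qquad\square$$

*Proof of Corollary 2.* With the notation of (3), let $P=\operatorname{conv}\{u_j,-u_j/s\}$ and $z=\frac12\sum_j\mu_ju_j$. Fix a unit vector $\theta$. Put $X_j=\langle\theta,u_j\rangle$ and $g=h_P(\theta)-\langle\theta,z\rangle$, where $h_P$ is the support function of $P$.

Since $0\in P$, we have $h_P(\theta)\ge\sum_j\mu_j(X_j)_+$. Hence $g\ge\frac12\sum_j\mu_j|X_j|$.

Since $2z\in P$, we also have $g\ge\frac12h_P(\theta)\ge\max_j|X_j|/(2s)$.

Multiplying the two bounds gives
$$g^2\ge\frac1{4s}\sum_j\mu_jX_j^2=\frac1{4sd}.$$
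So $P$ contains the ball of radius $1/(2\sqrt{sd})$ about $z$. As $S$ lies in the unit ball, the first claim follows.

For the converse, suppose that $b+\tau S\subset P\subset S$, where $P$ has $N$ vertices. Round $b+\tau v$ to a random vertex of $P$ with that mean. Output this vertex with probability $\frac12$, and a uniformly random vertex otherwise. This channel is $\varepsilon$-private for $\varepsilon=\log(1+N)$, and it satisfies (2) with $\lambda=\tau/2$. Hence $\tau\le2\lambda(S,\varepsilon)$.

Finally, $\varepsilon\le2A\log(2d/s)$ and $\log(2d/s)/d\lesssim(sd)^{-1/2}$. Theorem 5 therefore supplies a region with $\lambda(S,\varepsilon)\lesssim A/\sqrt{sd}$. □
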